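# Local regularity and exponential convergence of the moment-SoS hierarchy for optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

The available convergence rates of the moment-SoS hierarchy for discounted infinite horizon optimal control are algebraic at best, and they need a globally differentiable value function. We show that local regularity can be enough. Under the usual Archimedean and convexity assumptions, consider the optimal closed loop on the region where the value function is analytic and the Hamiltonian has a unique nondegenerate minimizer. From compact subsets of the basin of any attractor of this closed loop, the unmodified hierarchy converges exponentially, whatever the value function does elsewhere.

We then prove a dichotomy for control-affine problems with quadratic control cost whose optimal trajectories avoid the constraints and tend to such attractors. Convergence is exponential from an open set of initial states of full measure. From every remaining state that satisfies a reachability condition, the error at level $\ell$ is at least $c\,\ell^{-4}$. We verify the hypotheses on the trajectories for a class of nonlinear regulators with small discount factor and large constraint sets. We also verify them for integrator dynamics with a large control set, any discount factor, and almost every confining polynomial potential.

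**Keywords.** Real algebraic geometry; moment-SoS hierarchy; convergence rates; optimal control; nonsmooth value functions.

## 1 Introduction

**Context.** The moment-SoS hierarchy bounds the value function $V^\star$ of a polynomial optimal control problem from below [1]. At level $\ell$ it searches for a polynomial subsolution of the Hamilton–Jacobi–Bellman (HJB) equation with a sum-of-squares (SoS) certificate of degree $2\ell$. For the discounted infinite horizon problem with $V^\star\in C^{1,1}$, Korda, Henrion and Jones proved the rate $O(1/\log\log\ell)$ [2]. Schlosser, Tacchi-Bénard and Lazarev [3] developed a general method for such estimates. On state sets with regular boundary they obtained $O(\ell^{-1/(6nŁ)})$, where $n$ is the number of states and controls and $Ł$ is a Łojasiewicz exponent.

Their method approximates $V^\star$ on the whole state set and then applies an effective Positivstellensatz. They single out the regularity of the optimal solution as its main limitation. The limitation is serious, because $V^\star$ typically has kinks where two optimal trajectories compete.

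Later work has not, to our knowledge, removed it. Optimal rates for static polynomial optimization have now been announced or proved [4, 5], but they concern objectives of fixed degree. The rates of [6] for generalized moment problems require a polynomial dual solution. A super-polynomial rate is known for exit location on the ball [7], where the solution is globally smooth. Under optimality conditions, finite or exponential convergence holds for static problems [8, 9].

**Contribution.** We analyze the hierarchy of [2, 3] without any global regularity assumption.

1. *Localization* (Theorem 4.2). Suppose that the initial distribution is compactly supported in the basin of an attractor of the optimal closed loop, inside the region where $V^\star$ is $C^k$, $k\ge2$, and the Hamiltonian has a unique nondegenerate minimizer. Then the error is $O(\ell^{1-k})$. If $V^\star$ is analytic there, the error is $O(e^{-c\ell})$. Elsewhere $V^\star$ may be nondifferentiable, discontinuous or infinite.
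2. *Dichotomy* (Theorem 5.2). Consider a control-affine problem with quadratic control cost, and an open set of states whose optimal trajectories avoid the constraints and enter such an analytic basin. Convergence is exponential from almost every state in this set. From each of the other states the error is at least $c\ell^{-4}$, under a reachability condition.
3. *Hypotheses on the data alone* (Theorems 5.5 and 5.7). The dichotomy applies to stabilizable nonlinear regulators satisfying a growth bound, with small discount factor and large constraint sets. For integrator dynamics with a large control set, it applies for every discount factor and almost every confining potential.

An optimal subsolution that is analytic on the whole state set need not exist (Example 5.6). The exponential rate therefore cannot come from truncating one analytic certificate, as in [5, Lemma 3.2]. Instead we join $V^\star$ to a strict subsolution by polynomial cutoffs, placed where the optimal flow gives their derivatives a favorable sign. A local-to-global Positivstellensatz (Theorem 3.3) then certifies the result in linear degree.

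Several ideas have precedents. Cutoffs that are exponentially accurate away from a transition zone are classical in the approximation of piecewise analytic functions [10]. Smooth subsolutions of Hamilton–Jacobi equations with nonsmooth solutions appear in weak KAM theory [11]. Smooth SoS representations of the HJB slack appear in [12]. The analysis of conjugate points in Section 5 follows the classical finite horizon theory [13, 14].

**Outline.** Section 2 introduces the problem and the approximation tools. Section 3 develops local certificates. Section 4 proves the localization theorem. Section 5 proves the dichotomy and treats the two classes of problems. Section 6 discusses limitations and Section 7 concludes.

## 2 Preliminaries: the moment-SoS hierarchy

### 2.1 Basic notations

We write $\mathbb R_d[x]$ for the polynomials of degree at most $d$. For $h=(h_1,\dots,h_r)$, the cone $\mathcal Q_\ell(h)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ih_i$ in which every $\sigma_i$ is a SoS and every term has degree at most $2\ell$. We set $\mathcal Q(h)=\bigcup_\ell\mathcal Q_\ell(h)$.

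The class of real analytic functions is $C^\omega$, with the convention $\omega-1=\omega$. The letters $C$ and $c$ denote positive constants, independent of the degrees $d$ and $\ell$, that may change between occurrences. Assumptions are in force everywhere. Conditions are used only where cited.

### 2.2 The optimal control problem

Let $\mathbf Y=\{h_{\mathbf Y}\ge0\}\subset\mathbb R^m$ and $\mathbf U=\{h_{\mathbf U}\ge0\}\subset\mathbb R^{n-m}$ be nonempty compact basic semialgebraic sets. Put $x=(y,u)$, $\mathbf X=\mathbf Y\times\mathbf U$ and $h=(h_{\mathbf Y},h_{\mathbf U})$. For polynomials $f,g$ and a discount factor $\beta>0$, let

$$V^\star(y_0)=\inf\Big\{\int_0^\infty e^{-\beta t}g(y,u)\,dt\ :\ \dot y=f(y,u),\ y(0)=y_0,\ (y(t),u(t))\in\mathbf X\Big\}.\tag{1}$$

The pairs $(y(\cdot),u(\cdot))$ in (1) are called admissible. If there are none, $V^\star(y_0)=\infty$. The next two assumptions are also made in [2, 3].

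**Assumption 1 (Archimedean property).** There is $R_0$ with $R_0^2-|x|^2\in\mathcal Q(h)$.

By Putinar's theorem [15], every polynomial that is positive on $\mathbf X$ then lies in $\mathcal Q(h)$.

**Assumption 2 (Convexity).** For every $y\in\mathbf Y$, the set $\{(f(y,u),r):u\in\mathbf U,\ r\ge g(y,u)\}$ is convex.

This gives the *closure theorem* [16]. Any sequence of admissible pairs has a subsequence whose states converge locally uniformly to the state of an admissible pair, and the cost of that pair is at most the lower limit of the costs along the subsequence. The same holds for uniformly bounded states that merely approach $\mathbf Y$ locally uniformly. In particular, optimal pairs exist wherever $V^\star<\infty$. Their tails are optimal, so

$$\tfrac{d}{dt}V^\star(y(t))=\beta V^\star(y(t))-g(y(t),u(t))\quad\text{a.e. along an optimal pair.}\tag{2}$$

Define the *slack* of a function $V(y)$ by $s[V]=g-\beta V+f\cdot\nabla V$. For a probability measure $\mu_0$ on $\mathbf Y$, level $\ell$ of the hierarchy is

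$$\overline V_\ell(\mu_0)=\sup\Big\{\int V\,d\mu_0\ :\ V\in\mathbb R_{2\ell}[y],\ s[V]\in\mathcal Q_\ell(h)\Big\}.\tag{3}$$

If $V$ is feasible, then along any controlled trajectory that stays in $\mathbf X$ during $[0,t]$,

$$V(y(0))\le\int_0^te^{-\beta\tau}g\,d\tau+e^{-\beta t}V(y(t)).\tag{4}$$

Hence $V\le V^\star$ on $\mathbf Y$. We study the error

$$E_\ell(\mu_0)=\int V^\star d\mu_0-\overline V_\ell(\mu_0)\ge0,$$

which is nonincreasing in $\ell$. We write $E_\ell(y_0)$ when $\mu_0=\delta_{y_0}$.

We need the following form of the absence of a relaxation gap [17]. It is proved in Appendix A.

**Lemma 2.1 (Strict subsolutions).** Let $V^\star$ be finite and continuous on a compact set $\mathbf N\subset\mathbf Y$, and let $\eta>0$. There is a polynomial $V_\circ$ with $s[V_\circ]>0$ on $\mathbf X$ and $|V^\star-V_\circ|\le\eta$ on $\mathbf N$.

### 2.3 Polynomial approximation

Fix $k\in\{2,3,\dots\}\cup\{\omega\}$. A sequence $(\varepsilon_d)$ is *negligible* if it is $O(d^{1-k})$ when $k$ is finite, or $O(e^{-cd})$ for some $c>0$ when $k=\omega$. Replacing $d$ by $\lfloor\delta d\rfloor$, for a fixed $\delta>0$, preserves this property. We use three classical facts.

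**(P1) Growth.** For a ball $O\subset\mathbb R^n$ and a bounded set $S\subset\mathbb C^n$, every $p\in\mathbb R_d[x]$ satisfies $\sup_S(|p|+|\nabla p|)\le e^{Cd}\sup_O|p|$.

**(P2) Bernstein, Markov and Nikolskii inequalities.** Let $O$ be a ball and $p\in\mathbb R_d[x]$. On the concentric ball of half the radius, $|\nabla^2p|\le Cd^2\sup_O|p|$. On the $d^{-2}$-neighborhood of $O$, the $C^2$ norm of $p$ is at most $Cd^N\int_O|p|$, where $N\ge2$ depends only on the dimension.

**(P3) Jackson and Bernstein–Walsh–Siciak theorems** [18, 19]. A function of class $C^{k-1}$ near a compact subset of $\mathbb R^n$ is approximated on that set by polynomials of degree $d$ with negligible uniform error. For a function of class $C^k$, the error can be made negligible in the $C^1$ norm.

## 3 Method for local certificates

Fix a cube $\mathbf C=[-a,a]^n$ containing $\mathbf X$ in its interior, and let $\|p\|=\max_{\mathbf C}|p|$. This section uses only Assumption 1.

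### 3.1 Absorbing a uniform error

Small polynomial errors are usually absorbed through a norm on their coefficients, as in [5, Lemma 3.1]. The de la Vallée Poussin kernel allows us to use the uniform norm without loss.

**Lemma 3.1.** There is $C$ such that $C\|p\|+p\in\mathcal Q_{Cd}(h)$ for all $d\ge1$ and $p\in\mathbb R_d[x]$.

*Proof.* Assume $\|p\|=1$. Put $x_j=a\cos\theta_j$ and $P(\theta)=p(x)$. Let $D_N(\theta)=\prod_j\sum_{|l|\le N}e^{il\theta_j}$, and integrate with respect to normalized measure on the torus. Then $\int D_N^2=(2N+1)^n$. The kernel $(2d+1)^{-n}D_dD_{2d}$ has Fourier coefficients equal to $1$ on $\{-d,\dots,d\}^n$, so it reproduces $P$. Therefore

$$c_d+P(\theta)=\frac1{2(2d+1)^n}\int\Big[\big(D_d+P(\varphi)D_{2d}\big)^2+\big(1-P(\varphi)^2\big)D_{2d}^2\Big]\,d\varphi,$$

where the kernels are evaluated at $\theta-\varphi$ and $c_d=\frac12\big(1+(\frac{4d+1}{2d+1})^n\big)\le2^n$.

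Thus $c_d+P$ is a sum of squares of real trigonometric polynomials of degree at most $2d$ in each variable. Write each of them as $\sum_Iq_I(x)\prod_{j\in I}a\sin\theta_j$, with $I\subset\{1,\dots,n\}$ and polynomials $q_I$. Averaging over the sign changes of the $\theta_j$ removes the cross terms and gives

$$c_d+p=\sum_I\sigma_I\prod_{j\in I}(a^2-x_j^2),$$

where each $\sigma_I$ is a SoS of degree at most $4nd$. The $2^n$ products are positive on $\mathbf X$. They therefore lie in $\mathcal Q(h)$, at a level independent of $p$ and $d$. ∎

### 3.2 From local to global certificates

**Definition 3.2.** Let $(s_d)$ be a sequence of functions, uniformly bounded on a common neighborhood in $\mathbb R^n$ of a point $x$. It is *certified at $x$* if there are $q_d\in\mathcal Q_{O(d)}(h)$ and a neighborhood $O$ of $x$ such that $\sup_O|s_d-q_d|$ is negligible. It is a *weight at $x$* if the $q_d$ can be taken to be SoS.

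A single function is viewed as a constant sequence. The following rules are immediate from the definition and (P3).

- Weights and the $h_i$ are certified.
- Sums of certified sequences are certified, and so is the product of a weight and a certified sequence.
- Sums and products of weights are weights.
- The square of a $C^{k-1}$ function is a weight. In particular, so is a $C^{k-1}$ function that is positive at $x$.

**Theorem 3.3 (Local-to-global Positivstellensatz).** Let $p_d$ be polynomials of degree $O(d)$. If $(p_d)$ is certified at every point of $\mathbf X$, there is a negligible sequence $\varepsilon_d\ge0$ with $p_d+\varepsilon_d\in\mathcal Q_{O(d)}(h)$.

*Proof.* By (P1), $|p_d|\le e^{O(d)}$ on every bounded set.

First consider a point $x\in\mathbf C\setminus\mathbf X$, with $h_i(x)<0$. Let $r_d$ be the Taylor polynomial of $(-h_i)^{-1/2}$ at $x$ of degree $Md$. On a small fixed ball around $x$ we have $1+h_ir_d^2=O(e^{-Md})$. The polynomial

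$$q_d=\tfrac14(p_d+1)^2+\tfrac14h_ir_d^2(p_d-1)^2\in\mathcal Q_{O(d)}(h)$$

satisfies $q_d-p_d=\frac14(1+h_ir_d^2)(p_d-1)^2$. For $M$ large, this is $O(e^{-d})$ on the ball.

By compactness, finitely many open balls $O_j$ cover $\mathbf C$ and carry sequences $q_{j,d}\in\mathcal Q_{O(d)}(h)$ with $\sup_{O_j}|p_d-q_{j,d}|$ negligible. By (P1), $\|q_{j,d}\|\le e^{O(d)}$.

For small $r>0$, the $r$-neighborhood of $\mathbf C$ can be partitioned into measurable sets $S_j$ such that the $r$-neighborhood of $S_j$ lies in $O_j$. Let $b>\operatorname{diam}\mathbf C+2r$ and put

$$\phi_j(x)=\gamma_L\int_{S_j}\big(1-|x-z|^2/b^2\big)^{2L}dz,\qquad\gamma_L^{-1}=\int_{|z|\le b}\big(1-|z|^2/b^2\big)^{2L}dz.$$

Each $\phi_j$ is a SoS of degree at most $4L$. The normalized kernel has mass $O(e^{-cL})$ in $r\le|z|\le b$. Hence, on $\mathbf C$,

$$0\le\phi_j\le1,\qquad\sum_j\phi_j=1-O(e^{-cL}),\qquad\phi_j=O(e^{-cL})\ \text{ outside }O_j.$$

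Take $L=M'd$ with $M'$ large. Then

$$p_d-\sum_j\phi_jq_{j,d}=\Big(1-\sum_j\phi_j\Big)p_d+\sum_j\phi_j(p_d-q_{j,d})$$

has degree $O(d)$ and negligible norm on $\mathbf C$. Since $\sum_j\phi_jq_{j,d}\in\mathcal Q_{O(d)}(h)$, Lemma 3.1 concludes the proof. ∎

**Remark 3.4 (On the ambient set).** The $p_d$ may be exponentially large on $\mathbf C$. The need to bound them on an ambient cube is one of the obstacles discussed in [3, Section 6]. Here the hypothesis involves only a neighborhood of $\mathbf X$.

### 3.3 Polynomial cutoffs

Let $\psi:[0,1]\to[0,1]$ equal $0$ on $[0,\frac27]$, equal $1$ on $[\frac37,1]$, and be affine in between. Define $\chi$ in the same way with transition interval $[\frac47,\frac57]$. Let $\psi_d$ and $\chi_d$ be their Bernstein polynomials of degree $d$, so that $\psi_d(t)=\sum_i\psi(i/d)\binom dit^i(1-t)^{d-i}$.

**Lemma 3.5.** The following statements hold for $\psi_d$, and likewise for $\chi_d$.

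1. At points of $[0,1]$ at distance at least $\tau$ from the transition interval, $|\psi_d-\psi|+|\psi_d'|\le Ce^{-\tau^2d}$.
2. If $\rho$ is a polynomial with $0<\rho(x)<1$, then the compositions of $\psi_d$, $1-\psi_d$, $\psi_d'/7$ and $1-\psi_d'/7$ with $\rho$ are weights at $x$.

*Proof.* The Bernstein coefficients of $\psi_d'$ are $d\big(\psi(\frac{i+1}d)-\psi(\frac id)\big)\in[0,7]$. They vanish unless $[\frac id,\frac{i+1}d]$ meets the transition interval. The first statement now follows from Hoeffding's inequality for the binomial distribution.

All four polynomials in the second statement have Bernstein coefficients in $[0,1]$. Sorting the exponents by parity writes each composition as $\sum_{i,j\in\{0,1\}}\rho^i(1-\rho)^j\sigma_{ij,d}$, where the $\sigma_{ij,d}$ are SoS of degree $O(d)$. Near $x$ the sum is at most $1$ and the factors $\rho^i(1-\rho)^j$ are bounded away from zero. So the $\sigma_{ij,d}$ are uniformly bounded there, and each term is a product of weights. ∎

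## 4 Application: locally regular value functions

### 4.1 The regular region

A minimizer $\bar u$ of a polynomial on $\mathbf U$ is *nondegenerate* if there is a possibly empty set $I$ of constraints, active at $\bar u$, with the following properties:

- their gradients are independent, and $\mathbf U$ coincides with $\{h_i\ge0,\ i\in I\}$ near $\bar u$;
- their Lagrange multipliers are positive;
- the Hessian of the Lagrangian is positive definite on the tangent space of $\{h_i=0,\ i\in I\}$.

These are the standard optimality conditions used in [8].

The *regular region* $\mathbf\Omega_k$ consists of the points $y\in\operatorname{int}\mathbf Y$ such that $V^\star$ is $C^k$ near $y$ and the function $u\mapsto g(y,u)+\nabla V^\star(y)\cdot f(y,u)$ has a unique minimizer $\kappa(y)$ on $\mathbf U$, which is nondegenerate.

Put $s^\star=s[V^\star]$. By dynamic programming [20, Chapter III], the HJB equation $\min_{u\in\mathbf U}s^\star(y,u)=0$ holds on $\mathbf\Omega_k$. By (2), an optimal pair satisfies $u=\kappa(y)$ while its state is in $\mathbf\Omega_k$.

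**Lemma 4.1.** The set $\mathbf\Omega_k$ is open, $\kappa$ is $C^{k-1}$, and $s^\star$ is certified at every point of $\mathbf\Omega_k\times\mathbf U$.

*Proof.* Where $s^\star>0$, it is a weight. Now let $\bar y\in\mathbf\Omega_k$ and $\bar u=\kappa(\bar y)$. Choose analytic coordinates $(v,w)$ near $\bar u$ with $w_i=h_i(u)$ for $i\in I$. Put $S(y,p,v,w)=g+p\cdot f$, for $(y,p)$ near $(\bar y,\nabla V^\star(\bar y))$.

By the implicit function theorem, $S(y,p,\cdot,0)$ has a local minimizer $v(y,p)$ that depends analytically on $(y,p)$. Taylor's formula gives

$$S(y,p,v,w)-S(y,p,v(y,p),0)=\big|M^{1/2}(v-v(y,p))\big|^2+\sum_{i\in I}\lambda_iw_i,$$

where the matrix $M\succ0$ and the functions $\lambda_i>0$ are analytic in all variables. By compactness of $\mathbf U$, the point $(v(y,p),0)$ remains the unique global minimizer, and it remains nondegenerate. This proves the first two statements.

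Substitute $p=\nabla V^\star(y)$. By the HJB equation the left side becomes $s^\star$. The right side is a sum of squares of $C^{k-1}$ functions plus positive $C^{k-1}$ multiples of the $h_i$, so it is certified. ∎

The *closed loop* is the vector field $F(y)=f(y,\kappa(y))$ on $\mathbf\Omega_k$. An *attractor* is a compact, asymptotically stable subset of $\mathbf\Omega_k$. Its *basin* consists of the points whose closed-loop trajectory stays in $\mathbf\Omega_k$ and converges to it. Let $\mathbf B_k$ be the union of all basins. It is open, and an optimal trajectory that enters it never leaves.

### 4.2 Obtaining the convergence rate

**Theorem 4.2 (Localization).** Let $k\in\{2,3,\dots\}\cup\{\omega\}$ and let $\mathbf K\subset\mathbf B_k$ be compact. For all large $\ell$ there is $\widehat V_\ell$, feasible for (3), such that

$$\|V^\star-\widehat V_\ell\|_{C^1(\mathbf K)}\le\begin{cases}C\ell^{1-k}&\text{if }k\text{ is finite},\\ Ce^{-c\ell}&\text{if }k=\omega.\end{cases}$$

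The same bound holds for $E_\ell(\mu_0)$, uniformly over the probability measures $\mu_0$ on $\mathbf K$.

*Proof.* **Step 1: a polynomial that decreases along the closed loop.** A finite union of attractors is an attractor, so $\mathbf K$ lies in the basin of a single one. The smooth converse Lyapunov theorem [21] gives a $C^\infty$ function $W\ge0$ on this basin with compact sublevel sets. It vanishes exactly on the attractor, and $F\cdot\nabla W<0$ elsewhere.

Take $b>\max_{\mathbf K}W$. Choose a smooth function $\theta$ that equals $\frac1{14}$ on $[0,b]$, equals $\frac{13}{14}$ on $[b+1,\infty)$, and has $\theta'>0$ in between. Extended by $\frac{13}{14}$ outside the basin, $\theta\circ W$ is smooth on $\mathbb R^m$. A sufficiently close polynomial approximation $\rho$ in $C^1(\mathbf Y)$ has these properties:

- $0<\rho<1$ on $\mathbf Y$, and $\rho<\frac17$ on $\mathbf K$;
- the compact set $\mathbf N=\{y\in\mathbf Y:\rho(y)\le\frac67\}$ lies in $\mathbf\Omega_k$;
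- $F\cdot\nabla\rho<0$ on $\mathbf S=\{y\in\mathbf Y:\frac27\le\rho(y)\le\frac47\}$.

**Step 2: fixing the margins.** Write $\dot\rho=f\cdot\nabla\rho$, a polynomial in $(y,u)$. On $\mathbf S\times\mathbf U$ we have $s^\star\ge0$, and $\dot\rho<0$ at the zeros of $s^\star$. By compactness there is $\alpha>0$ with

$$s^\star-7\alpha\dot\rho>0\quad\text{on }\mathbf S\times\mathbf U.\tag{5}$$

Lemma 2.1 then gives a polynomial $V_\circ$ with

$$s[V_\circ]>0\ \text{ on }\mathbf X,\qquad\alpha\beta+7(V_\circ-V^\star)\dot\rho>0\ \text{ on }\mathbf N\times\mathbf U.\tag{6}$$

From now on $\rho$, $\alpha$ and $V_\circ$ are fixed.

**Step 3: the candidate.** By (P3) there are polynomials $P_d$ of degree at most $\delta d$ that approximate $V^\star$ with negligible $C^1$ error on a compact neighborhood of $\mathbf N$. By (P1), we can fix $\delta>0$ so small that $|P_d|+|\nabla P_d|=O(e^{d/100})$ on $\mathbf C$. With the cutoffs and their derivatives evaluated at $\rho(y)$, put

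$$V_d=(1-\chi_d)P_d+\chi_dV_\circ-\alpha\psi_d.$$

This polynomial has degree $O(d)$. By Lemma 3.5, $\|V_d-V^\star\|_{C^1(\mathbf K)}$ is negligible. Its slack is

$$s[V_d]=(1-\chi_d)s[P_d]+\chi_ds[V_\circ]+\chi_d'(V_\circ-P_d)\dot\rho+\alpha\beta\psi_d-\alpha\psi_d'\dot\rho.$$

**Step 4: local certificates.** Fix $(y,u)\in\mathbf X$. Write $\approx$ for equality up to a negligible error on a neighborhood of this point. There are four cases, in each of which we use the first part of Lemma 3.5.

If $\rho(y)<\frac27$, then $s[V_d]\approx s^\star$.

If $\frac27\le\rho(y)<\frac47$, then $\chi_d\approx\chi_d'\approx0$, and

$$s[V_d]\approx\Big(1-\frac{\psi_d'}7\Big)s^\star+\frac{\psi_d'}7\big(s^\star-7\alpha\dot\rho\big)+\alpha\beta\psi_d.$$

If $\frac47\le\rho(y)\le\frac67$, then $\psi_d\approx1$ and $\psi_d'\approx0$, and

$$s[V_d]\approx(1-\chi_d)s^\star+\chi_ds[V_\circ]+\Big(1-\frac{\chi_d'}7\Big)\alpha\beta+\frac{\chi_d'}7\big(\alpha\beta+7(V_\circ-V^\star)\dot\rho\big).$$

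If $\rho(y)>\frac67$, then $1-\chi_d$ and $\chi_d'$ are $O(e^{-d/49})$, which dominates the growth of $P_d$. Hence $s[V_d]\approx s[V_\circ]+\alpha\beta$.

In every case the right side is certified at $(y,u)$, by Lemmas 3.5 and 4.1 and the strict inequalities (5) and (6).

**Step 5: the global certificate.** Theorem 3.3 gives a negligible $\varepsilon_d$ with

$$s[V_d-\varepsilon_d/\beta]=s[V_d]+\varepsilon_d\in\mathcal Q_{O(d)}(h).$$

Take $\widehat V_\ell=V_d-\varepsilon_d/\beta$ with $d=\lfloor\ell/C\rfloor$ and $C$ large. ∎

The computed solutions inherit this rate.

**Corollary 4.3 (Recovery of the feedback).** Let $\mu_0$ be uniform on a closed ball $\mathbf K\subset\mathbf B_\omega$. Let $V_\ell$ be feasible for (3), with objective value within $e^{-\ell}$ of the optimum. Then $\|V_\ell-V^\star\|_{C^1(\mathbf K)}=O(e^{-c\ell})$. Uniformly for $y\in\mathbf K$, every minimizer of $s[V_\ell](y,\cdot)$ on $\mathbf U$ is within $O(e^{-c\ell})$ of $\kappa(y)$.

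*Proof.* Since $V_\ell\le V^\star$, both $V_\ell$ and $\widehat V_\ell$ are exponentially close to $V^\star$ in $L^1(\mathbf K)$. Apply (P2) to their difference. The last statement follows because the minimizer depends analytically on $p$, as shown in the proof of Lemma 4.1. ∎

## 5 Application: almost every initial state

In this section $k=\omega$ and $\mathbf B=\mathbf B_\omega$.

**Condition 1.** The data have the form $f=f_0(y)+G(y)u$ and $g=g_0(y)+\frac12|u|^2$, and $\mathbf U$ is convex.

This implies Assumption 2. The Hamiltonian and its characteristic system are

$$H(y,p)=g_0(y)+p\cdot f_0(y)-\tfrac12|G(y)^\top p|^2,\qquad\dot y=H_p,\quad\dot p=\beta p-H_y.\tag{7}$$

### 5.1 A dichotomy

**Definition 5.1.** An open set $\mathbf D\subset\operatorname{int}\mathbf Y$ is an *interior region* if $V^\star$ is finite on $\mathbf D$ and every optimal pair starting in $\mathbf D$ takes its values in a compact subset of $\operatorname{int}\mathbf X$ and has a state that eventually enters $\mathbf B$.

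No differentiability of $V^\star$ on $\mathbf D$ is required. We call $y_0$ *locally reachable* if there is $\tau$ such that every point in some neighborhood of $y_0$ can be reached from $y_0$ in time at most $\tau$ without leaving $\mathbf X$.

**Theorem 5.2 (Exponential or algebraic convergence).** Under Condition 1, let $\mathbf D$ be an interior region.

1. The open set $\mathbf D\cap\mathbf B$ has full measure in $\mathbf D$. It consists exactly of the points of $\mathbf D$ near which $V^\star$ is analytic. If $\mu_0$ has compact support in it, then $E_\ell(\mu_0)=O(e^{-c\ell})$.
2. If $y_0\in\mathbf D\setminus\mathbf B$ is locally reachable, then $E_\ell(y_0)\ge c\ell^{-4}$.
3. If $\mu_0$ is uniform on a closed ball in $\mathbf D$ that is not contained in $\mathbf B$, then $E_\ell(\mu_0)\ge c\ell^{-N'}$, where $N'$ depends only on $m$.

The proof rests on a quantitative description of the singularities.

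**Lemma 5.3.** In the setting of Theorem 5.2, $V^\star$ is locally semiconcave on $\mathbf D$. For every $y_0\in\mathbf D\setminus\mathbf B$ there is a unit vector $\xi$ such that, for all small $r>0$,

$$V^\star(y_0+r\xi)+V^\star(y_0-r\xi)-2V^\star(y_0)\le-c\,r^{4/3}.\tag{8}$$

*Proof.* **Reduction to a finite horizon.** Fix $y_0\in\mathbf D$. An optimal control for $y_0$, used until its trajectory is in $\mathbf B$, can also be used from nearby states. Since $V^\star$ is continuous on $\mathbf B$, it is upper semicontinuous at $y_0$. By the closure theorem, optimal trajectories from points tending to $y_0$ converge, along a subsequence, to an optimal trajectory from $y_0$.

In particular, the set of optimal trajectories from $y_0$ is compact, so they all lie in $\mathbf B$ at a common time $T$. For a small ball $O$ around $y_0$, all optimal trajectories from $O$ then remain in one compact subset of $\operatorname{int}\mathbf Y$ during $[0,T]$, and lie in one compact subset of $\mathbf B$ at time $T$.

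For a state $y$ at time $t$ and a bounded control $u$, define

$$J_t(y,u)=\int_t^Te^{-\beta(\tau-t)}g\,d\tau+e^{-\beta(T-t)}V^\star(y(T)),$$

whenever the trajectory stays in $\operatorname{int}\mathbf Y$ and ends in $\mathbf B$. This function is smooth, and $J_t(y,u)\ge V^\star(y)$ if $u$ takes values in $\mathbf U$. Let $p$ solve the adjoint equation

$$\dot p=\beta p-\nabla_y(g+p\cdot f),\qquad p(T)=\nabla V^\star(y(T)).\tag{9}$$

Then $\nabla_yJ_t=p(t)$, and the gradient of $J_t$ in $u$ is $e^{-\beta(\tau-t)}(u+G^\top p)$.

After shrinking $O$, the function $V^\star$ is on $O$ the minimum of the $J_0(\cdot,u)$, where $u$ ranges over the optimal controls of points of $O$. Their Hessians are uniformly bounded, so $V^\star$ is semiconcave on $O$.

Optimal controls from $O$ are interior. They therefore satisfy $u=-G^\top p$, and $(y,p)$ solves (7). For $z\in\mathbf B$, let $(Y_t(z),\Pi_t(z))$ be the solution of (7) that equals $(z,\nabla V^\star(z))$ at time $T$, and put $u^z(t)=-G(Y_t(z))^\top\Pi_t(z)$. Where defined, these depend analytically on $z$. We distinguish three cases.

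**Case 1: there are two optimal trajectories from $y_0$.** They differ before time $T$, because both follow the closed loop afterwards. Their initial adjoint states $p_1,p_2$ are therefore distinct. We have $V^\star(y_0+w)\le V^\star(y_0)+p_i\cdot w+C|w|^2$ for $i=1,2$. For $\xi=(p_2-p_1)/|p_2-p_1|$, the left side of (8) is at most $-r|p_2-p_1|+Cr^2$. This gives (8).

In the remaining cases the optimal trajectory $\gamma$ from $y_0$ is unique. Put $z=\gamma(T)$.

**Case 2: $DY_t(z)\zeta=0$ for some $t\in[0,T)$ and $\zeta\ne0$.** The flow of (7) is a local diffeomorphism, so $D\Pi_t(z)\zeta\ne0$. Let $u_s$ equal $u^z$ on $[0,t)$ and $u^{z+s\zeta}$ on $[t,T]$. For small $s$ it takes values in $\mathbf U$. At the point $y=Y_t(z+s\zeta)=\gamma(t)+O(s^2)$ we have

$$\partial_s\big[J_t(y,u_s)\big]=0,\qquad\nabla_yJ_t(y,u_s)=\Pi_t(z+s\zeta),$$

where the first derivative is taken at fixed $y$. At $y=\gamma(t)$, both identities hold up to $O(s^2)$.

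On $[0,t]$ the control does not depend on $s$, and its flow is a local diffeomorphism. It follows that

$$J_0(y_0,u_s)-V^\star(y_0)=O(s^3),\qquad\nabla_yJ_0(y_0,u_s)=\Pi_0(z)+sq+O(s^2),$$

with $q\ne0$. The first expression is smooth and nonnegative, so it is in fact $O(s^4)$.

Put $\xi=-q/|q|$. Use the control $u_s$ from $y_0+r\xi$ and the control $u_{-s}$ from $y_0-r\xi$. The left side of (8) is then at most

$$-2|q|sr+C(s^4+s^2r+r^2).$$

Taking $s=\delta r^{1/3}$ with $\delta>0$ small gives (8).

**Case 3: $DY_t(z)$ is invertible for all $t\in[0,T]$.** For $y$ near $y_0$, every optimal trajectory from $y$ is close to $\gamma$. Its state at time $T$ is therefore the unique $z'$ near $z$ with $Y_0(z')=y$. So $t\mapsto Y_t(z')$ is optimal for every $z'$ near $z$, and

$$V^\star(Y_t(z'))=J_t(Y_t(z'),u^{z'}).$$

The right side is analytic in $z'$, and $Y_t$ is a local analytic diffeomorphism. Hence $V^\star$ is analytic near each $\gamma(t)$.

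The function $s^\star(\gamma(t),\cdot)$ is a strictly convex quadratic. By (2) and the HJB equation, it is minimized at the interior point $u^z(t)$. Thus $\gamma([0,T])\subset\mathbf\Omega_\omega$, and $\gamma$ is a closed-loop trajectory that enters $\mathbf B$. So $y_0\in\mathbf B$ in this case. ∎

*Proof of Theorem 5.2.* By Alexandrov's theorem, a semiconcave function has a second-order Taylor expansion at almost every point [13]. Inequality (8) fails at such points, and in particular at points of analyticity. With Theorem 4.2, this proves the first statement.

Now let $y_0\in\mathbf D\setminus\mathbf B$ and let $V$ be feasible for (3). Let $M$ be large and put $r=(c/2M)^{3/2}$, with $c$ from (8). If $|\nabla^2V|\le M$ within distance $r$ of $y_0$, then $V\le V^\star$ and (8) give

$$2\big(V^\star(y_0)-V(y_0)\big)\ge cr^{4/3}-Mr^2=c'M^{-2}.\tag{10}$$

By monotonicity of $E_\ell$, it suffices to treat large $\ell$.

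For the second statement we may assume $V(y_0)\ge V^\star(y_0)-1$. Local reachability and (4) bound $V$ from below on a fixed ball around $y_0$, and $V\le V^\star$ bounds it from above. By (P2) we can take $M=C\ell^2$ in (10).

For the third statement, let $y_0\notin\mathbf B$ belong to the ball. We may assume $\int(V^\star-V)\,d\mu_0\le1$. By (P2), the $C^2$ norm of $V$ is at most $M=C\ell^N$ on the $(2\ell)^{-2}$-neighborhood of the ball. The nonnegative function $V^\star-V$ is $O(M)$-Lipschitz on the ball. By (10), it is at least $cM^{-2}$ at the points of the ball within distance $cM^{-3}$ of $y_0$. Its integral is therefore at least $cM^{-2-3m}$. ∎

The lower bounds use only $s[V]\ge0$ and $\deg V\le2\ell$. No other Positivstellensatz can avoid them.

To find interior regions we need attractors. The next lemma is a discounted version of a classical construction [22]. It is proved in Appendix B.

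**Lemma 5.4 (Regular steady states).** Under Condition 1, let $(\bar y,0)$ be a hyperbolic equilibrium of (7) whose stable subspace is the graph of a linear map $y\mapsto p$. Assume $\bar y\in\operatorname{int}\mathbf Y$ and $0\in\operatorname{int}\mathbf U$. Then there are balls $O'\subset O$ around $\bar y$ and an analytic function $\phi$ on $O$ with these properties:

1. $\beta\phi=H(y,\nabla\phi)$, and the feedback $-G^\top\nabla\phi$ takes values in $\operatorname{int}\mathbf U$ and makes $\bar y$ exponentially stable;
2. $V^\star(y)=\phi(y)$ at every $y\in O'$ from which some optimal trajectory stays in $O$.

The same $O,O',\phi$ work when $\mathbf Y$ and $\mathbf U$ are enlarged. If the optimal trajectories from all points near $\bar y$ stay in $O$, then $\{\bar y\}$ is an attractor.

### 5.2 Nonlinear regulators

**Condition 2.** We have $f_0(0)=0$, $g_0(0)=0$ and $g_0(y)\ge c|y|^2$ on $\mathbb R^m$. The pair $(Df_0(0),G(0))$ is stabilizable, and

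$$|y\cdot f(y,u)|\le C(1+|y|^2)\,g(y,u)\quad\text{on }\mathbb R^n.\tag{11}$$

Inequality (11) follows from the other requirements when $\deg f_0\le3$ and $\deg G\le2$.

**Theorem 5.5 (Rate for optimal stabilization).** Assume Conditions 1 and 2. Let $\mathbf D\subset\mathbb R^m$ be bounded and open. Suppose that, without constraints, every point of $\overline{\mathbf D}$ can be steered asymptotically to the origin by a bounded control.

Then there is $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0]$ there is $R$ such that $\mathbf D$ is an interior region whenever $\mathbf Y$ and $\mathbf U$ contain the centered balls of radius $R$. In particular, for almost every $y_0\in\mathbf D$ there is $c>0$ with $E_\ell(y_0)=O(e^{-c\ell})$.

*Proof.* All constants below are independent of $\mathbf Y$ and $\mathbf U$, once these contain a sufficiently large ball.

*States.* A stabilizing linear feedback has undiscounted cost at most $C|y|^2$ near the origin. By compactness, all points of $\overline{\mathbf D}$ can be steered into this neighborhood with uniformly bounded time, state and control. Hence, for every $\beta$, we have $V^\star\le v$ on $\mathbf D$ for some constant $v>0$, and $V^\star\le C|y|^2$ near $0$. Consequently $V^\star(y)\le C_1g_0(y)$ whenever $V^\star(y)\le v+1$.

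Take $\beta_0\le1/(2C_1)$. As in [23], the value function is then a Lyapunov function. Indeed, along an optimal pair with $V^\star(y(0))\le v$, the function $\nu(t)=V^\star(y(t))$ satisfies, by (2),

$$\dot\nu\le-g/2\le-\nu/(2C_1),\qquad\text{so}\qquad\int_t^\infty g\,d\tau\le2\nu(t).\tag{12}$$

In particular $\liminf_{t\to\infty}|y(t)|=0$. By (11), $|\frac d{dt}\log(1+|y|^2)|\le Cg$. Therefore

$$\log(1+|y(t)|^2)\le C\,V^\star(y(0))\,e^{-t/(2C_1)}.\tag{13}$$

So optimal trajectories from $\mathbf D$ are uniformly bounded and tend uniformly to $0$. Those starting near $0$ stay near $0$.

*The attractor.* For $\beta=0$, the linearization of (7) at $(0,0)$ is the Hamiltonian matrix of a stabilizable linear-quadratic problem with positive definite state cost. It is hyperbolic, and its stable subspace is the graph of the stabilizing Riccati solution. Hyperbolicity and the graph property persist for small $\beta$, so we decrease $\beta_0$ accordingly.

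By Lemma 5.4 and (13), $V^\star=\phi$ on a fixed ball around $0$ that lies in $\mathbf B$. All optimal trajectories from $\mathbf D$ are in the interior of this ball from some fixed time $T$ on.

*Controls.* For $R$ large, (13) shows that the state constraint is inactive. The first-order condition for $J_0$ then says that, on $[0,T]$, the optimal control is the projection of $-G^\top p$ onto $\mathbf U$, where $p$ solves (9). By (12), $\int_0^T|u|\,dt\le2\sqrt{vT}$. Gronwall's inequality in (9) now bounds $|G^\top p|$ independently of $\mathbf U$. If $R$ exceeds this bound, the control stays in a compact subset of $\operatorname{int}\mathbf U$. After time $T$ it is given by the local feedback, which is also bounded. ∎

**Example 5.6 (A regulator with a kink).** In the plane, let $\dot y=u$ and

$$g_0(y)=|y|^2\Big(1+300\big((y_1-1)^2+y_2^2-1\big)^2\Big).$$

Apply Theorem 5.5 with $\mathbf D=\{|y|<3\}$ and large centered balls $\mathbf Y,\mathbf U$. From $y_*=(2,0)$, following a half circle to the origin at unit speed costs at most $\frac92\pi<15$. By (12) and (13), every optimal pair from $y_*$ tends to $0$ and has $\int_0^\infty g\,dt<30$. A path to the origin along the horizontal axis has

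$$\int_0^\infty g\,dt\ge\int_0^\infty\sqrt{2g_0}\,|u|\,dt\ge\sqrt{600}\int_0^2s^2(2-s)\,ds>32.$$

So optimal trajectories leave the axis, and by symmetry there are at least two. By Case 1 of Lemma 5.3, $V^\star$ is not differentiable at $y_*$, and the rates of [2, 3] do not apply. Theorem 5.2 gives $E_\ell(y_*)\ge c\ell^{-4}$, together with exponential convergence from almost every point of $\mathbf D$.

The exponential order is optimal here. Let $\mu_0$ be uniform on a closed ball in $\mathbf D\cap\mathbf B$, and suppose that $E_\ell(\mu_0)^{1/\ell}\to0$. By (P1) and (P2), sufficiently accurate solutions of (3) would converge locally uniformly on $\mathbb C^2$ to an entire function equal to $V^\star$ on the ball. This function would equal $V^\star$ on the basin of the origin, which is connected and contains a dense subset of $\mathbf D$. That contradicts the kink. For the same reason, no subsolution that is analytic on $\operatorname{int}\mathbf Y$ attains the value $\int V^\star d\mu_0$.

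### 5.3 Several steady states and any discount factor

We now allow the cost to have many local minima. Let $\mathbf Y$ be the closed unit ball, let $\mathbf U\subset\mathbb R^m$ be the closed centered ball of radius $R>1$, and let $f=u$ and $g=g_0+\frac12|u|^2$. For $d_0\ge2$, consider the open set of confining potentials

$$\mathcal G=\Big\{g_0\in\mathbb R_{d_0}[y]\ :\ y\cdot\nabla g_0>0\text{ on }\partial\mathbf Y,\quad1+2\big(\max_{\mathbf Y}g_0-\min_{\mathbf Y}g_0\big)<R\Big\}.$$

**Theorem 5.7 (Rate for generic potentials).** Fix any $\beta>0$. For almost every $g_0\in\mathcal G$, the set $\mathbf B$ has full measure in $\mathbf Y$. For such $g_0$, the hierarchy converges exponentially from almost every initial state.

*Proof.* **Step 1: optimal trajectories converge.** Adding a constant to $g_0$ does not change them, so in this step we assume $\min_{\mathbf Y}g_0=0$. Moving at unit speed shows that $V^\star$ is Lipschitz with constant $L=\frac12+\max_{\mathbf Y}g_0$. Staying at rest shows that $\beta V^\star\le g_0$. Along an optimal pair, (2) gives

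$$-L|u|\le\tfrac d{dt}V^\star(y)\le-\tfrac12|u|^2.$$

Hence $|u|\le2L<R$ and $\int_0^\infty|u|^2dt<\infty$.

Let $|y_0|<1$. Choose $r\in(|y_0|,1)$ with $y\cdot\nabla g_0>0$ for $r\le|y|\le1$. Projection onto the ball of radius $r$ strictly improves any trajectory that leaves this ball. So optimal pairs from $y_0$ stay in a compact subset of $\operatorname{int}\mathbf X$. They solve

$$\ddot y=\beta\dot y+\nabla g_0(y),\tag{14}$$

which is (7) with $p=-\dot y$. All derivatives of $y$ are bounded, so Barbalat's lemma gives $\dot y\to0$ and $\ddot y\to0$. By Sard's theorem, almost every $g_0$ has only nondegenerate critical points. For such $g_0$, the trajectory converges to one of them, say $\bar y$.

The eigenvalues $\lambda$ of (14) at $\bar y$ solve $\lambda^2-\beta\lambda=\sigma$, where $\sigma$ is an eigenvalue of $\nabla^2g_0(\bar y)$. If $\sigma<0$, both roots have positive real part. If $\sigma>0$, one root is negative and the other exceeds $\beta$. Unless $\bar y$ is a local minimum, its stable manifold therefore has dimension less than $m$ and projects to a null set of initial states.

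So from almost every $y_0$, every optimal trajectory tends to a local minimum $\bar y$. Passing to the limit in the cost of its tails gives $V^\star(\bar y)=g_0(\bar y)/\beta$. In other words, resting at $\bar y$ is optimal.

**Step 2: a generic margin.** We claim that, for almost every $g_0$, if resting at a nondegenerate local minimum $\bar y$ is optimal, then it is still optimal for $g_0-\theta|y-\bar y|^2$ for some $\theta>0$. The perturbation is in the spirit of Mañé [24].

Parametrize the pairs $(g_0,\bar y)$ with $\nabla g_0(\bar y)=0$ by $\bar y$ and the Taylor coefficients of $g_0$ at $\bar y$ of orders other than one. Optimality of resting is a closed condition. It is preserved by adding a positive multiple of $|y-\bar y|^2$, which in these coordinates is a translation in a fixed direction. The exceptional pairs thus form a Borel set that meets each line in this direction at most once. By Fubini's theorem this set is null. Its image under $(g_0,\bar y)\mapsto g_0$, a smooth map between spaces of equal dimension, is also null.

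**Step 3: the limit points are attractors.** Let $\bar y$ and $\theta$ be as in Step 2, and let $V^\theta$ be the value function of the perturbed potential. Both $V^\star$ and $V^\theta$ are Lipschitz, and they agree at $\bar y$. Using an optimal pair for $g_0$ in the perturbed problem gives

$$\theta\int_0^\infty e^{-\beta t}|y(t)-\bar y|^2dt\le(V^\star-V^\theta)(y(0))\le C|y(0)-\bar y|.\tag{15}$$

Fix a small ball $\mathcal N$ around $(\bar y,0)$ in the phase space of (14). Suppose that there are optimal trajectories $y_j$ with $y_j(0)\to\bar y$ whose phase curves do not stay in $\mathcal N$. By (15) and the bounds on the derivatives, $(y_j,\dot y_j)\to(\bar y,0)$ locally uniformly. Their first exit times from $\mathcal N$ therefore tend to infinity.

Shift these exit times to $0$ and pass to a limit. We obtain a solution $y$ of (14) on $\mathbb R$ whose tails are all optimal. Its phase curve stays in $\overline{\mathcal N}$ for $t\le0$ and lies on $\partial\mathcal N$ at $t=0$. It thus belongs to the unstable manifold, so $|y(-t)-\bar y|=O(e^{-\lambda t})$ for some $\lambda>\beta$. Applying (15) from $y(-t)$ gives

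$$e^{-\beta t}\int_0^\infty e^{-\beta\tau}|y(\tau)-\bar y|^2d\tau=O(e^{-\lambda t}).$$

Letting $t\to\infty$ forces $y\equiv\bar y$ on $[0,\infty)$, a contradiction. Optimal trajectories starting near $\bar y$ therefore stay near $\bar y$. By Lemma 5.4, $\{\bar y\}$ is an attractor.

**Step 4: conclusion.** Let $\mathbf D$ be the set of interior states from which every optimal trajectory enters $\mathbf B$. It has full measure by Steps 1–3. It is open by the closure theorem and the continuity of $V^\star$. By Step 1 it is an interior region, so Theorem 5.2 applies. ∎

## 6 Limitations

**Switching constraints.** Theorem 4.2 allows control constraints that remain active with positive multipliers. It does not allow a constraint to become active or inactive along the trajectories considered. Some restriction of this kind is necessary.

Take $\dot y=u$, $\mathbf Y=[-1,1]$, $\mathbf U=[-\frac12,\frac12]$, $g=y^2+\frac12u^2$ and $\beta=1$. By verification, $V^\star=y^2/2$ for $|y|\le\frac12$. For $y\ge\frac12$ the control saturates, and $V^\star=y^2+\frac18-\frac12(V^\star)'$. The third derivative of $V^\star$ jumps from $0$ to $2$ at $y=\frac12$.

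From any $y_0>\frac12$, the optimal trajectory sweeps a neighborhood of $\frac12$ in finite time. For feasible $V$, (2) and (4) give

$$0\le(V^\star-V)(y(t))\le e^{\beta t}(V^\star-V)(y_0).$$

A super-polynomial rate from $y_0$ would then make $V^\star$ infinitely differentiable near $\frac12$, by Markov's inequality. So no such rate holds on this whole interval of initial states.

**Attractors and constants.** We have verified analyticity near attractors only for hyperbolic steady states. Active state constraints along the optimal trajectories are not covered. The constants come from compactness arguments and depend on the problem and on the initial set, so we give no explicit level at which the exponential regime begins. We do not claim that the exponent $1-k$ in Theorem 4.2 or the exponent $4$ in Theorem 5.2 is sharp.

## 7 Conclusion

For the problems treated here, global regularity of the value function is not needed for fast convergence of the moment-SoS hierarchy. In an interior region, convergence is exponential from almost every initial state, even when $V^\star$ has kinks.

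The result also bears on the choice of the initial distribution. For a uniform distribution on a closed ball in such a region, a single singular point in the ball limits the hierarchy to an algebraic rate. If the ball avoids the singular set, both the value function and the optimal feedback are recovered on it exponentially fast.

## Appendix A: Strict subsolutions

*Proof of Lemma 2.1.* Multiply $f$ and $g$ by a smooth, compactly supported function of $y$ that equals $1$ near $\mathbf Y$. Let $V^M$ be the value function of the problem without state constraint and with running cost $g_M=g+M\min\{1,\operatorname{dist}(y,\mathbf Y)\}$. It is bounded and uniformly continuous [20, Chapter III]. It is nondecreasing in $M$, and $V^M\le V^\star$ on $\mathbf Y$.

For $y_0\in\mathbf N$, nearly optimal trajectories for $V^M$ have bounded speed and satisfy $\int_0^\infty e^{-\beta t}\min\{1,\operatorname{dist}(y,\mathbf Y)\}\,dt=O(1/M)$. They therefore approach $\mathbf Y$ locally uniformly, and the closure theorem gives $V^M(y_0)\to V^\star(y_0)$. By Dini's theorem, we can fix $M$ with $|V^\star-V^M|\le\eta/3$ on $\mathbf N$.

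Dynamic programming with a constant control $u\in\mathbf U$ gives $g_M-\beta V^M+f\cdot\nabla V^M\ge0$ as a distribution in $y$. Let $\zeta_\delta\ge0$ be a standard mollifier. Integration by parts shows that the commutator $f\cdot\nabla(V^M*\zeta_\delta)-(f\cdot\nabla V^M)*\zeta_\delta$, evaluated at $y$, equals

$$-\int\big(V^M(z)-V^M(y)\big)\operatorname{div}_z\Big[\big(f(y,u)-f(z,u)\big)\zeta_\delta(y-z)\Big]dz.$$

This is bounded by a constant times the modulus of continuity of $V^M$ at $\delta$, uniformly in $u$. Since $g_M=g$ on $\mathbf X$, we get $s[V^M*\zeta_\delta]\ge-o(1)$ on $\mathbf X$ as $\delta\to0$.

For small $\delta$, the function $V^M*\zeta_\delta-\eta/3$ therefore has positive slack on $\mathbf X$ and differs from $V^\star$ by less than $\eta$ on $\mathbf N$. A close polynomial approximation in $C^1$ keeps both properties. ∎

## Appendix B: Analytic solutions near a steady state

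*Proof of Lemma 5.4.* By the analytic stable manifold theorem, the local stable manifold of (7) is an analytic graph $p=\pi(y)$ with $\pi(\bar y)=0$. The flow of (7) multiplies the form $\sum_idp_i\wedge dy_i$ by $e^{\beta t}$, while it contracts the tangent vectors of this graph. The form therefore vanishes on the graph, which means that $D\pi$ is symmetric.

Invariance of the graph gives $D\pi\,H_p=\beta\pi-H_y$. Hence $\phi(y)=H(y,\pi(y))/\beta$ satisfies

$$\nabla\phi=\beta^{-1}\big(H_y+D\pi^\top H_p\big)=\pi.$$

This proves the first statement on a small ball $O\subset\operatorname{int}\mathbf Y$, on which we may assume $\phi$ bounded.

On $O$ we have $s[\phi]=\frac12|u+G^\top\nabla\phi|^2$. So every pair that stays in $O$ costs at least $\phi(y(0))$. From a small enough ball $O'$, the feedback $-G^\top\nabla\phi$ gives an admissible pair that stays in $O$ and costs exactly $\phi(y(0))$. This proves the second statement, and the argument is unchanged if $\mathbf Y$ and $\mathbf U$ are enlarged.

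Finally, if $V^\star=\phi$ near $\bar y$, then $\bar y\in\mathbf\Omega_\omega$ and the closed loop is exponentially stable at $\bar y$. ∎
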